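# The Memory Cost of Optimal Stateless Model Checking for Event-Driven Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Call a stateless model checker optimal if it runs a program once per equivalence class of executions and abandons no run. For multi-threaded programs, optimality is possible with memory polynomial in the execution length $n$. We show that for event-driven programs it is not, for any checker that learns about the program only by scheduling it. There are programs with $N$ classes, one handler and two branching messages on which optimality requires $\Omega(N/\log N)=2^{\Omega(n)}$ bits. This bound needs no complexity assumption and is tight up to polylogarithmic factors. More generally, a checker with $S$ bits can be forced to perform $\Omega(N/\log S)$ redundant runs. With four handlers and compare-and-swap, whose failure counts as a read, the same trade-off holds for checkers that execute messages speculatively. For non-branching programs with any number of handlers, we give an optimal algorithm with polynomial memory. Given a SAT oracle, it spends polynomial time between runs.

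## 1 Introduction

In an event-driven program, threads post messages to *handlers*. Each handler executes its messages one at a time, interleaved with the rest of the program. Stateless model checking (SMC) [9] verifies such a program by running it under different schedules. Dynamic partial order reduction (DPOR) [8] limits the schedules to representatives of equivalence classes, called *traces*. Here the natural equivalence records the order of conflicting accesses to shared variables, and ignores the order in which a handler executes non-conflicting messages.

Two properties are expected of a DPOR algorithm. It should be *optimal*, performing one run per trace and no other runs. It should also use little memory, which is the reason for being stateless. For plain multi-threaded programs, TruSt [12] and POP [3] achieve both. For event-driven programs, Abdulla et al. [2] introduced Event-DPOR and proved it optimal for *non-branching* programs, in which the accesses of a message do not depend on how it is interleaved. Event-DPOR uses wakeup trees, which can grow exponentially [1, 12]. This leaves the question whether some algorithm is both optimal and polynomial in memory for event-driven programs.

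We show that the answer is no in general, and yes for non-branching programs. Let $N$ be the number of traces and $n$ the length of the longest execution.

- **Branching messages force a checker to store almost as many bits as there are traces.** With one handler and two branching messages, optimality requires $\Omega(N/\log N)=2^{\Omega(n)}$ bits. With $S$ bits, $\Omega(N/\log S)$ runs can be forced to be redundant, that is, abandoned or repeated. For polynomial memory this is $\Omega(N/\log n)$ runs (Theorem 1(a), Corollary 1).
- **Speculation does not remove the trade-off.** Suppose the checker may ignore the handlers during a run and choose the value of every read. The $\Omega(N/\log S)$ bound still holds, for programs with four handlers in which a failed compare-and-swap counts as a read (Theorem 1(b)).
- **Non-branching programs need only polynomial memory.** Our algorithm, Level-DPOR, is optimal for any number of handlers and arbitrarily branching threads. It treats read-modify-write operations as writes, as in [3] (Theorem 2).

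The lower bounds concern checkers that treat the program as a black box, and they allow unlimited computation. The hard programs contain large tables, so the bounds are exponential in the execution length, not in the program text. Execution length is also the measure in the memory bound of [3].

## 2 Related Work

Optimal-DPOR [1] achieves optimality for multi-threaded programs with exponential worst-case memory. TruSt [12] and POP [3] reduce the memory to polynomial. DPOR was adapted to event-driven programs in [11, 15] and then in [2], from which we take the model, the equivalence and the non-branching condition. LAPOR [13] treats critical sections in a similar way. It executes them optimistically and discards executions that cannot be serialized, which motivates our speculative model.

The closest impossibility result is due to Bouajjani, Enea and Román-Calvo [7]. For transactions under serializability or snapshot isolation, they show that no *swapping-based* algorithm is sound, complete and strongly optimal. Their strong optimality corresponds to what we call optimality. Their theorem restricts the form of the algorithm and holds whatever its memory. Ours allows any strategy and determines, up to polylogarithmic factors, how much memory optimality takes.

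Other hardness results concern computation time. They cover the computation of alternatives in optimal DPOR [16], near-optimal stateful reduction [10], and redundancy and consistency checking for event-driven programs [2, 4]. We know of no earlier unconditional memory lower bound for optimal SMC.

Our lower bounds use the method of Borodin and Cook [6]: cut a computation into blocks and take a union bound over the memory contents at the start of a block. Level-DPOR is a reverse search [5]. Its parent function, which truncates a solution and completes it greedily, follows Lawler, Lenstra and Rinnooy Kan [14] and is related to the maximal extensions of TruSt. Its levels resemble those of the Foata normal form.

## 3 Main Concepts and Challenges

### 3.1 Why Branching Messages Need Memory

Consider two messages $p_0$ and $p_1$ on one handler. Each reads a string from variables that race with other messages, so the scheduler decides which string it gets. The strings are the vertices of a sparse bipartite graph. A table marks each vertex as good or bad.

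```
p_i:  read a vertex bit by bit, stopping if a flag forbids the bits read so far
      if the vertex is good, set flags that confine the other message to its neighbours
      otherwise, set a flag that stops the other message at once
```

Both messages obtain a vertex exactly when the two vertices form an edge and the one read first is good. An edge with one good end can therefore be reached in one message order. An edge with two good ends can be reached in both orders, and the two executions are equivalent.

A checker that has read a good vertex must decide whether to follow an edge before it sees the colour of the other end. If it remembers nothing about that end, it has to follow the edge, since the end may be bad. It then covers every edge with two good ends twice. We prove that, in a graph much larger than the memory, a constant fraction of this duplication is unavoidable.

A speculative checker could inspect the other end first and order the messages afterwards. To defeat it, we replace edges by objects with four ends, arranged so that a useful run sees at most one colour or all four.

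### 3.2 Why Non-branching Messages Do Not

Deleting an event together with everything that happens after it can leave two unfinished messages on one handler. The result is not an execution, which complicates race reversal in [2].

In a non-branching program we can delete less. Removing a write may change the values that a message reads, but not its accesses, so the message can be kept whole. This gives a way to truncate traces that always yields an execution, and hence a tree of all traces with depth at most $n$.

## 4 Computation Model

### 4.1 Programs

We use the model of [2]. A program has threads, handlers and shared variables, which are initially $0$. Memory is sequentially consistent. A *task* is a thread or a message. Tasks are deterministic, have private registers, and may post messages and spawn threads. Initially there is one main thread. An idle handler may start any message posted to it, and must finish that message before starting another. No statement blocks, and all executions are finite.

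An *access* consists of a variable and a kind, read or write. A read-modify-write counts as a write. The only exception is in Theorem 1(b), where a failed compare-and-swap counts as a read.

### 4.2 Events, Executions, and Traces

The first *event* of a task makes no access, and each later event makes one. An event includes the local computation, posts and spawns up to the next access. Grouping posts in this way does not change the equivalence classes of [2], since a post conflicts with nothing and can always be moved back to the preceding event of its task. An event is named by its task and position. A task is named by the event that creates it and its position among that event's creations.

Two events *conflict* if they access the same variable and one of them writes. The *trace* of an execution consists of its events, their accesses and handlers, and the order of each conflicting pair. *Happens-before* is the transitive closure of this order, program order and task creation.

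We write $N$ for the number of traces of maximal executions, and $n$ for the largest number of events in an execution. Identifiers and values are assumed to have size polynomial in $n$.

The *past* of an event is the trace restricted to that event and those that happen before it. By determinism and induction on happens-before, the past of an event determines the value it reads, the tasks it creates, and the next access of its task, if any.

**Definition 1 (Non-branching).** A message is *non-branching* if its sequence of accesses is determined by the past of the event that posts it. A program is non-branching if all its messages are. Threads are unrestricted.

This covers messages that have the same accesses in all executions, as required in [2]. There, a message that is alone on its handler may also branch. We treat such a message as a spawned thread, and assume that handlers of this kind are declared.

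### 4.3 Explorers

**Definition 2 (Explorer).** An *explorer* examines a program through *runs*. A run starts in the initial state. At each step the explorer picks an enabled task, and observes the resulting event, its values, and the task's next access. It may abandon a run, or suspend it and resume it later.

The explorer has *memory $S$* if, whenever it ends or suspends a run, everything it retains fits in $S$ bits. This includes the states of suspended runs, each of which takes at least one bit. Its computation and its memory at other times are unrestricted.

Backtracking starts a new run, so runs correspond to the leaves of the usual exploration tree.

**Definition 3 (Optimality).** A run is *useful* if it is the first to complete a maximal execution with its trace. Every other run is *redundant*. An explorer is *correct* on a program if it terminates and has a useful run for each of the $N$ traces. It is *optimal* if it also has no redundant run.

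**Definition 4 (Speculation).** A *speculative* explorer may step the tasks of a run in any order, disregarding handlers, and may choose the value returned by each access. It cannot undo a step within a run. At the end of a run it may name one maximal trace. That trace counts as completed if every task has performed exactly the events, with the values, that it has in the trace.

## 5 Lower Bounds

**Theorem 1 (Memory versus redundancy).** There is a constant $c_0>0$ such that, for all sufficiently large $S$ and all integers $0\le r\le S$, there are finite families $\mathcal A$ and $\mathcal B$ of programs with $n=O(r+\log S)$ and $N\ge 2^rS$, and with the following properties.

**(a)** Programs in $\mathcal A$ have one handler, only reads and writes, at most two branching messages, and $N=O(2^rS\log S)$. Every explorer with memory $S$ that is correct on all of $\mathcal A$ performs at least $c_0N/\log S$ redundant runs on some program in $\mathcal A$.

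**(b)** Programs in $\mathcal B$ have four handlers and $N=O(2^rS^3\log S)$. They use compare-and-swap, whose failure counts as a read. Every speculative explorer with memory $S$ that is correct on all of $\mathcal B$ performs at least $c_0N/\log S$ redundant runs on some program in $\mathcal B$.

**Corollary 1.** Consider non-speculative explorers for programs with one handler and at most two branching messages.

1. Every optimal explorer needs $\Omega(N/\log N)=2^{\Omega(n)}$ bits on infinitely many such programs.
2. Every correct explorer with memory polynomial in $n$ performs $\Omega(N/\log n)$ redundant runs on infinitely many such programs with $N=2^{\Theta(n)}$.

For the first claim take $r=0$. For the second take $S=r^a$ with $a$ a large enough constant.

The first bound is tight up to factors polylogarithmic in $N$, because its programs have $n=O(\log N)$ and remembering everything suffices.

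**Proposition 1.** Some explorer with memory $N\cdot\mathrm{poly}(n)$ is optimal on every program.

Appendix A proves Theorem 1 and Proposition 1. The proof of Theorem 1 has two further consequences.

- In the hard programs, a trace is determined by the values returned to each task. The bounds therefore also hold for every coarser equivalence that preserves these values, such as reads-from equivalence.
- Randomization does not help. For each randomized explorer with memory $S$, some program in the family makes it incorrect, or makes it perform the stated number of redundant runs, with probability $1-o(1)$ as $S\to\infty$.

## 6 The Level-DPOR Algorithm

In this section all programs are non-branching.

### 6.1 Central Concepts in Level-DPOR

A *unit* is a whole message or a single event of a thread. Its *trigger* is the event that creates it or, for a later event of a thread, the preceding event of that thread. Its *history* is the past of its trigger. The first event of the main thread has no trigger and an empty history, and conditions on its trigger hold vacuously. Definition 1 gives the following property.

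> **(D)** An event that has the same past in two executions triggers the same units in both, with the same handlers and access sequences.

An execution, and its trace $X$, is *quiescent* if every started message has finished. A unit triggered in $X$ is a *unit of $X$*. It is *present* if it has been executed, and *pending* otherwise. Any pending unit can be executed next without interruption.

**Definition 5 (Level).** The *level* of a unit is one more than the highest level of a unit with an event in its history, or $1$ if the history is empty. We write $X|d$ for the restriction of $X$ to its present units of level at most $d$. A quiescent trace is *$d$-full* if its present units have level at most $d$ and its pending units have level greater than $d$.

A unit with an event in the history of $u$ starts before $u$, and its own history is contained in that of $u$. Levels are thus well defined and determined by histories. Note that $X|d$ need not be closed under happens-before predecessors.

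**Definition 6 (Completion).** Order units by level, breaking ties by a fixed order on names. The *completion* $\mathrm{comp}(X)$ of a quiescent trace $X$ is the maximal trace obtained by repeatedly executing the least pending unit.

**Definition 7 (Seed).** Let $G$ be a maximal trace. Let $X$ be a quiescent trace whose present units have highest level $d\ge1$. Then $X$ is a *seed of $G$* if it is $d$-full, $\mathrm{comp}(X|(d-1))=G$, and $X\ne G|d$.

Seeds can be found from $G$ alone, without running the program. In the next lemma, pasts and levels are computed from the accesses listed in a sequence, whether or not it is known to be an execution.

**Lemma 1.** Let $E$ be a sequence of events, $X$ its trace, and $d\ge1$ the highest level of a unit in $E$. Then $E$ is an execution and $X$ is a seed of $G$ if and only if the following hold.

1. $E$ interleaves whole units of $G$, with the accesses and handlers they have in $G$. Each unit follows its trigger, and messages of the same handler do not overlap.
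2. A unit of $G$ occurs in $E$ exactly when its level in $G$ is at most $d$ and its trigger occurs in $E$ with the same past as in $G$.
3. Appending to $X|(d-1)$ all other units of $G$, one after another in their order in Definition 6, yields $G$.
4. $X\ne G|d$.

### 6.2 The Algorithm

```
Initial call: Explore(⟨⟩)

Explore(E):
    in a single run, execute E and then its completion
    let G be the resulting trace
    for each seed X of G, in lexicographic order:
        find a sequence E' with trace X that satisfies Lemma 1
        Explore(E')
```

A seed is encoded by one bit for each unit of $G$ and one for each conflicting pair of $G$. The loop stores only its current seed and computes the next one when needed.

## 7 Correctness and Optimality

**Theorem 2.** On every non-branching program, with any number of threads and handlers, Level-DPOR is correct and optimal, and uses memory polynomial in $n$. Given a SAT oracle, its computation between consecutive runs takes time polynomial in $n$.

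Appendix B proves Lemma 1 and Theorem 2. Without the oracle, memory remains polynomial but the time between runs may be exponential. Event-DPOR also relies on solving an NP-hard problem [2, Theorem 1].

## 8 Concluding Remarks

For black-box explorers, the non-branching condition of [2] separates two very different memory requirements. Under it, optimal exploration takes polynomial memory. With two branching messages, it can take nearly as much memory as storing every trace.

Our lower bounds are asymptotic, and we have not optimized their constants. They do not exclude a polynomial-memory explorer with $O(N)$ runs. We also leave open the case of a single branching message, and that of speculative explorers with a single handler. Level-DPOR has not been implemented.

## Appendix A: Proofs of the Memory Bounds

We prove both parts of Theorem 1 together, with $k=2$ for $\mathcal A$ and $k=4$ for $\mathcal B$. Let $\varepsilon\le 1/1000$ be a small absolute constant, fixed at the end of A.3, and let $D=\lceil1/\varepsilon\rceil$.

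### A.1 A Sparse Set of Points

A *line in direction $i$* of the grid $[q]^k$ is obtained by fixing all coordinates except the $i$-th. Each point lies on $k$ lines, and two lines share at most one point.

**Lemma 2.** There is $\gamma\in(0,1)$, depending only on $\varepsilon$, such that for all large $q$ some $P_0\subseteq[q]^k$ has these properties:

1. $|P_0|\ge Dq^{k-1}/2$.
2. Every line contains at most $2D$ points of $P_0$.
3. Every $J\subseteq P_0$ with $|J|\le\gamma q$ meets at least $(k-1-\varepsilon)|J|$ lines.

*Proof.* Select each point independently with probability $D/q$. Two points are adjacent if they share a line. Call a set of $j\le\gamma q$ points *dense* if it is connected and meets fewer than $(k-1-\varepsilon)j$ lines.

List a dense set in the preorder of a spanning tree. A point is *closing* if at least two of its lines contain earlier points. Every other point contributes at least $k-1$ new lines. Hence the number $b$ of closing points exceeds $\varepsilon j/3$.

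The set is specified by the following data:

- the root, in $q^k$ ways;
- the ordered tree, the directions of its edges, and the positions of the closing points, in at most $4^j\cdot4^j\cdot2^j$ ways;
- for each other point, the value of the coordinate in which it differs from its parent.

This value has at most $q$ choices. For a closing point it has at most $j$, since the point shares a line in another direction with an earlier point, and so agrees with that point in this coordinate.

Since $b\ge1$ and $j\le\gamma q$, we have $(j/q)^b\le \frac{j}{\gamma q}\gamma^{\varepsilon j/3}$. Choose $\gamma$ with $32D\gamma^{\varepsilon/3}\le1/2$. The expected number of selected dense sets is then at most

$$\sum_{j\ge1} q^{k-1}(32D)^j\,\frac{j}{\gamma q}\,\gamma^{\varepsilon j/3}\le \frac{2q^{k-2}}{\gamma}.$$

Delete one point from each selected dense set, and all points on lines with more than $2D$ selected points. By Chebyshev's inequality, a selected point lies on such a line with probability at most $k/D\le1/4$. The expected number of remaining points is at least $\frac34Dq^{k-1}-2q^{k-2}/\gamma$, so some outcome satisfies properties 1 and 2. Property 3 follows by splitting $J$ into connected components, which meet disjoint sets of lines. ∎

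Let $q=2^m$ be the least power of two for which

$$H:=\lfloor\gamma q/2\rfloor\ge S/\varepsilon^3 .$$

Then $S\le q=O(S)$. Identify $[q]$ with $\{0,1\}^m$. Take $2^r$ disjoint copies of the grid, indexed by $c\in\{0,1\}^r$, and let $P$ be the union of their copies of $P_0$. Properties 2 and 3 hold for $P$.

Write $M=|P|$, and let $V$ be the total number of lines. Then

$$M=\Theta(2^rq^{k-1}),\qquad V\le 8\varepsilon M,\qquad H\le M.$$

### A.2 The Programs

Each family has one program for every colouring of the lines as *good* or *bad*. The input variables are `y[1..r]` and `in_i[1..m]` for $0\le i<k$. Strings, the value $0$ and the value $\bot$ are all distinct. Both families use this code.

```
main:        for each input variable v, post the message [v = 1] to h_0
             copy = the string y[1] ... y[r]
             family A: post p_0 and p_1 to h_0
             family B: post L_i to h_i, for i = 0,...,3

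choose(i):   w = ⟨⟩
             loop:  if block_i[w] == 1, end the message
                    if |w| == m, return w
                    append in_i[|w|+1] to w

consult(ℓ), for a line ℓ in direction i:
             if ℓ is good, Z = the i-th coordinates of the points of P on ℓ
             otherwise,    Z = ∅
             for each prefix-minimal w, |w| ≤ m, that is a prefix of no string in Z:
                    block_i[w] = 1
```

After `consult(ℓ)`, a call of `choose(i)` can return exactly the strings in $Z$. It has at most $2D(m+1)$ possible courses. If $Z=\emptyset$, it stops at its first read.

The remaining messages are as follows. Indices in $\mathcal B$ are taken modulo 4. The operation `CAS(v,0,a)` returns the old value of `v`, and stores `a` if that value was $0$.

```
p_i:   c = copy;  x_i = choose(i)
       consult(the line in direction 1-i given by c and x_i)

R_i:   x_i = choose(i);  CAS(out_i, 0, x_i)

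L_i:   post R_{i+1} to h_{i+1};  c = copy
       for each j ≠ i:  x_j = CAS(out_j, 0, ⊥)
       if all three x_j are strings:
              consult(the line in direction i given by c and the x_j)
       else:  block_i[⟨⟩] = 1
```

Executions have $O(r+m)$ events. In $\mathcal A$, only $p_0$ and $p_1$ can branch.

Each variable is written at most once, with a nonzero value. A read therefore precedes the write exactly when it returns $0$. So a trace is determined by the values returned to each task.

**Lemma 3.** For every colouring, the maximal traces satisfy the following.

1. For each $x\in P$ on at least one good line, exactly one trace $T_x$ consults all $k$ lines through $x$. Every other trace consults at most one line.
2. Each bad line is the only consulted line in at most three traces.
3. $2^rS\le N=O(mM)$.
4. In $\mathcal A$, an execution whose first consulted line is bad consults no other line.

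*Proof.* Any values of $c$ and the input strings can be arranged. Run the input messages for the 1-bits at the beginning, and those for the 0-bits at the end.

*Family $\mathcal A$.* Whichever of $p_0,p_1$ runs first sees no flag set and consults a line. If the line is bad, the other message stops at once. This gives claims 2 and 4.

If the line is good, the other message either stops inside `choose`, or completes a point $x\in P$ on that line and consults the other line through $x$. In the second case, each message has read $c$, its own coordinate, and only zero flags. The trace thus depends only on $x$. Conversely, every $x\in P$ on a good line is obtained by running first the message that consults that line. This gives claim 1, and $N\le M+2D(m+1)V$.

*Family $\mathcal B$.* Let $L_a$ be the first of the $L_i$ to start. The message $R_a$ is posted later, by $L_{a-1}$, and has the same handler as $L_a$. Hence

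> $(*)$ $L_a$ finishes before $R_a$ starts.

Say that $R_j$ *publishes* if its compare-and-swap succeeds. In that case every other access to `out_j` comes later and returns $x_j$.

Suppose two of the $L_i$ consult lines. Then all four $R_j$ publish, so all four $L_i$ consult the lines through one grid point $x$. By $(*)$, the line of $L_a$ is good and $x\in P$. All returned values are determined by $x$.

Conversely, let $x\in P$ lie on a good line in direction $i$. Start $L_i$. For $j=i+1,i+2,i+3$ in turn, run $R_j$ and then start $L_j$, performing only its first event. Then finish $L_i$, run $R_i$, and finish the other messages. This produces $T_x$ and proves claim 1.

Suppose only $L_i$ consults a line. Then $R_j$ publishes for each $j\ne i$, and $R_i$ does not. We have $a=i$, since otherwise $L_a$ would stop $R_a$ by $(*)$. The trace is determined by the line, the course of `choose(i)`, and which of the three other $L_j$ writes $\bot$ to `out_i`. This gives at most $6D(m+1)$ traces per line, and at most three for a bad line.

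Suppose no line is consulted. Then $R_a$ stops at once, and each other $R_j$ either stops at once or obtains a string. It remains only to say which message first accesses each `out_j`. This gives at most $2^r\cdot4(q+1)^3\cdot4^4=O(M)$ traces.

In both families the counts give $N=O(mM)$. The schedules above also show that every line, good or bad, is consulted in some trace. Hence $N\ge V/k\ge2^rS$. ∎

### A.3 Proof of Theorem 1

Fix a deterministic explorer with memory $S$, which may be speculative if $k=4$. We let it know everything about the program except the colouring. We also give it a free clock that counts its steps. Fixing the coins of a randomized explorer yields an explorer of this kind.

Colour each line good with probability $1/10$, independently. Let $W$ be the number of redundant runs. We show that, with probability $1-o(1)$, the explorer is incorrect or $W>\varepsilon M$. Since $N=O(M\log S)$, this proves the theorem. The statement on randomization follows by averaging.

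The *weight* of a point is the number of good lines through it. Let $M_w$ be the number of points of $P$ with weight $w$. Each point shares a line with at most $8D$ others. By Chebyshev's inequality, with probability $1-o(1)$,

$$\Bigl|M_w-\tbinom kw(0.1)^w(0.9)^{k-w}M\Bigr|\le\varepsilon M\quad\text{for all }w. \tag{1}$$

**Blocks and commits.** A run *queries* a line when it calls `consult` on it. A run makes at most $k$ queries, and depends on the colouring only through them.

We cut the exploration into *blocks*. A run *commits* to $x\in P$ if its first two queries are lines through $x$ and both occur in the block in which the run started. The commit takes place just before the second query is answered.

A line is *revealed* the first time in a block that it is queried or lies on a point committed to. It is then *known* until the block ends. This is only bookkeeping, and gives the explorer no extra information.

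A block ends the first time that the explorer ends or suspends a run with at least $H$ lines known, or when it terminates. A run reveals at most $8$ lines, so a block reveals at most $H+8$.

At a commit to $x$, let $g$ be the number of lines through $x$ that were already known and are good. Let $f\le3$ be the number that were not yet known. The commit is

- *blind* if $g=0$;
- *clean* if $g\ge1$ and $f\ge k/2$;
- *dirty* if $g\ge1$ and $f<k/2$.

The weight of a commit is the weight of $x$.

**Four scores.** In each block we form four sums. Brackets denote indicators.

| Score | One term for each | Term |
|---|---|---|
| 1 | revealed line | $9[\text{good}]-[\text{bad}]$ |
| 2 | line revealed by the first query of a run started in the block | $9[\text{good}]-[\text{bad}]$ |
| 3 | blind commit with $f\ge1$ | $1-2[\text{weight }0]$ |
| 4 | clean commit | $\frac k2[\text{weight }1]-9[\text{weight }2]$ |

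Fix any memory content and clock value, and start a block from there on a random colouring. Each newly revealed line is then good with probability $1/10$, independently of everything earlier in the block.

The terms of scores 1 and 2 have conditional mean $0$. Those of score 3 have conditional mean $1-2(0.9)^f<0$. A term of score 4 is nonpositive if $g\ge2$, and has conditional mean $(0.9)^f(k/2-f)\le0$ if $g=1$.

Each sum has at most $H+8$ terms, all in $[-9,9]$. By Azuma's inequality, it exceeds $\varepsilon H$ with probability at most

$$\exp\Bigl(-\frac{\varepsilon^2H^2}{162(H+8)}\Bigr)\le e^{-5S}.$$

Take a union bound over the four scores, the $2^S$ memory contents, and the clock values up to $2^{2S}$. With probability $1-o(1)$, no score exceeds $\varepsilon H$ from any of these starting points.

Fix a colouring with this property and with (1). Suppose that the explorer is correct and $W\le\varepsilon M$. It then takes $O((r+m)(N+W))\le2^{2S}$ steps, so the score bounds hold in all its blocks. We derive a contradiction. From now on, constants in $O(\cdot)$ are independent of $\varepsilon$.

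**Step 1: Total errors are small.** Let $Q$ be the number of reveals, summed over blocks. There are at most $Q/H+1$ blocks, so each score totals at most $\varepsilon(Q+H)$.

By Lemma 3, a run that reveals a bad line is redundant, completes some $T_x$, or completes one of at most $3V$ traces that consult only a bad line. So bad lines account for at most $8(W+M+3V)=O(M)$ reveals. Score 1 now gives $Q=O(M)$. Hence each score totals at most $O(\varepsilon M)$.

Call a run *exceptional* if it is redundant, completes a trace that consults only a bad line, or is suspended across a block boundary. The number of exceptional runs is at most

$$W+3V+SQ/H=O(\varepsilon M).$$

A run that commits to $x$ can be useful only by completing $T_x$. Consequently:

- there are at most $M+W$ commits;
- at most $W$ commits have weight $0$;
- at most $M_2+W$ commits have weight $2$;
- at most $W$ commits repeat an earlier commit to the same point.

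A blind commit with $f=0$ has weight $0$. Together with score 3, this shows that there are $O(\varepsilon M)$ blind commits.

**Step 2: Few good lines are found by first queries.** Let $F$ be the total number of terms of score 2 whose line is good. By score 2, $9F$ is at most the number of runs whose first query is bad, plus $O(\varepsilon M)$. Such a run is exceptional or completes some $T_x$. For $k=2$ the explorer is not speculative, so Lemma 3(4) excludes the second case. Therefore

$$F\le O(\varepsilon M)\ \text{ for }k=2,\qquad F\le \frac{M-M_0}{9}+O(\varepsilon M)\ \text{ for }k=4. \tag{2}$$

**Step 3: Few commits are dirty.** Let $K$ be the number of commits and $K_{\rm dirty}$ the number of dirty ones.

Let $J$ be the set of points committed to in one block. All lines meeting $J$ are revealed in that block. We have $|J|<2H\le\gamma q$, since by Lemma 2 any $2H$ points meet at least $2(1-\varepsilon)H>H+8$ lines. So Lemma 2 applies to $J$. Summing over blocks gives

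$$Q\ge(k-1-\varepsilon)(K-W)\ge(k-1)K-O(\varepsilon M).$$

For an upper bound on $Q$, split the reveals into three groups.

The first group consists of the $F$ reveals counted in Step 2.

The second group consists of the other reveals made by a committing run up to and including its commit.

- A blind commit accounts for at most $k$ of them.
- A clean commit accounts for at most $k-1$. Its known good line was revealed by another run or belongs to the first group.
- A dirty commit accounts for at most $k-2$. For $k=4$ these are its $f\le1$ unknown lines and possibly its first query. For $k=2$ we have $f=0$, and the first query is good by Lemma 3(4).

The third group consists of all remaining reveals. A non-exceptional run either queries no line, queries a single good line, or commits to $x$ and queries only lines through $x$. So only exceptional runs contribute to this group, which has size $O(\varepsilon M)$.

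Since blind commits number $O(\varepsilon M)$, we get

$$Q\le F+(k-1)K-K_{\rm dirty}+O(\varepsilon M).$$

Comparing the two bounds on $Q$ gives $K_{\rm dirty}\le F+O(\varepsilon M)$.

**Step 4: Too many commits have weight 2.** By correctness, $T_x$ has a useful run for each $x$ of weight $1$. That run commits to $x$ unless it is exceptional. By Steps 1 and 3, at least $M_1-F-O(\varepsilon M)$ clean commits have weight $1$. At most $M_2+W$ commits have weight $2$. Score 4 therefore gives

$$\frac k2\,(M_1-F)\le 9M_2+O(\varepsilon M).$$

Substitute (1) and (2), and divide by $M$. For $k=2$ we obtain

$$0.18\le0.09+O(\varepsilon).$$

For $k=4$ we obtain

$$0.506<2\Bigl(0.2916-\frac{0.3439}{9}\Bigr)\le0.4374+O(\varepsilon).$$

Both are false when $\varepsilon$ is a sufficiently small absolute constant. ∎

### A.4 Proof of Proposition 1

The explorer stores all its runs. Call an event of an execution *old* if it occurs with the same past in a stored run. The stored data determine which tasks an old event creates and what its task does next. So the explorer can list, without running the program, all executions in which every event except possibly the last is old.

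Suppose one of these ends in an event that is not old, or is maximal with a trace not yet stored. The explorer performs it and extends it arbitrarily to a maximal execution. The resulting trace is new.

If there is no such execution, then by induction on length every execution consists of old events. Every maximal execution has then been listed, and its trace is stored. The explorer stops, having made exactly $N$ runs. ∎

## Appendix B: Proof of Correctness and Optimality

### B.1 Restriction and Completion

**Lemma 4.** If $X$ is a quiescent trace, so is $X|d$. Every unit of $X$ of level at most $d+1$ is a unit of $X|d$ with the same history.

*Proof.* Take an execution with trace $X$ and delete the units of level greater than $d$. Let $u$ have level at most $d+1$. All events in its history belong to units of level at most $d$, so the history loses no event and no ordering. It gains none, since deletion only removes ordering constraints.

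We show by induction that each prefix of the remaining sequence is an execution. When a retained unit is due to start, its trigger has been executed with an unchanged past. By (D), the unit is triggered and has the same handler and accesses as before. Its handler is free, because messages that did not overlap before still do not. All retained messages are whole, so the execution is quiescent. The second claim follows from (D). ∎

In particular, restriction preserves the levels of retained units, and $(X|d)|(d-1)=X|(d-1)$.

**Lemma 5.** Let $X$ be a quiescent trace whose present units have level at most $d$, and let $G=\mathrm{comp}(X)$.

1. Completion changes no history, and appends units in increasing order.
2. $G|d$ is $d$-full and $\mathrm{comp}(G|d)=G$.
3. If $X$ is $d$-full, then $G|d=X$.

*Proof.* Appending a unit changes the past of no existing event. Every unit that it triggers has a higher level than its own. This proves claim 1. Completion therefore first appends units of level at most $d$ until the trace is $d$-full, and afterwards appends only units of higher level. The intermediate trace is $G|d$, which gives claims 2 and 3. ∎

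### B.2 Proof of Lemma 1

Write $Y=X|(d-1)$.

*Necessity.* Let $E$ be an execution whose trace $X$ is a seed of $G$. By Lemma 4, each present unit of $X$ is a unit of $Y$ with the same history. By Lemma 5, it is a unit of $G=\mathrm{comp}(Y)$ with the same history, and hence the same level, handler and accesses. This gives condition 1 and one direction of condition 2.

For the other direction, take a unit of $G$ of level at most $d$ whose trigger has the same past in $E$. By (D) it is a unit of $X$ of the same level. It is present because $X$ is $d$-full.

Condition 3 follows from Lemma 5(1). Condition 4 is part of the definition of a seed.

*Sufficiency.* Conditions 1 and 2, with (D), show by induction on prefixes that $E$ is a quiescent execution. By Lemma 4, $Y$ is a quiescent trace.

Consider the stages by which condition 3 extends $Y$ to $G$. At every stage, events have the same pasts as in $G$. By (D), the pending units are thus the missing units of $G$ whose triggers are present, with their levels in $G$. The least missing unit is pending, because its trigger belongs to a unit of lower level. Each stage is therefore a step of completion, and $\mathrm{comp}(Y)=G$.

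Suppose a unit of level at most $d$ were pending in $X$. By Lemmas 4 and 5, it would be a unit of $G$ with the same history. Condition 2 would then place it in $E$, a contradiction. So $X$ is $d$-full, and by condition 4 it is a seed. ∎

### B.3 Proof of Theorem 2

The *rank* of a maximal trace $T$ is the least $d$ with $\mathrm{comp}(T|d)=T$. It is at most $n$. By Lemma 5(2), the equation also holds for every larger $d$. The only trace of rank $0$ is the completion $T_0$ of the empty trace.

If $T$ has rank $d\ge1$, define its *parent* to be $\mathrm{comp}(T|(d-1))$. By Lemma 5(2), the parent has rank at most $d-1$. The maximal traces thus form a tree with root $T_0$ and depth at most $n$.

We claim that $X\mapsto\mathrm{comp}(X)$ is a bijection from the seeds of $G$ to the children of $G$.

Let $X$ be a seed with highest level $d$, and let $T=\mathrm{comp}(X)$. By Lemma 5(3), $T|d=X\ne G|d$, so $T\ne G$. We have $\mathrm{comp}(T|d)=T$ and $\mathrm{comp}(T|(d-1))=G$. Hence $T$ has rank exactly $d$ and parent $G$. The map is injective because $X$ is the restriction of $T$ to its rank.

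Conversely, let $T$ be a child of $G$ with rank $d$, and put $X=T|d$. By Lemma 5(2), $X$ is $d$-full. By minimality of the rank, it contains a unit of level $d$. By definition of the parent, $\mathrm{comp}(X|(d-1))=G$. If $X=G|d$, then $T=\mathrm{comp}(G|d)=G$, since $G$ has rank less than $d$. This is impossible, so $X$ is a seed of $G$, and $\mathrm{comp}(X)=T$. The claim follows.

Level-DPOR therefore traverses this tree depth first, with exactly one complete run at each node. It is correct and optimal.

The stack has at most $n+1$ frames, each holding one trace and one seed. The conditions of Lemma 1 can be checked in polynomial time from $G$ and $E$. The next seed and a sequence for it can thus be found in polynomial space by exhaustive search.

Membership in the set of seeds of $G$ is in NP, and seeds have encodings of length $O(n^2)$. Binary search with a SAT oracle finds the next seed in polynomial time, and self-reduction finds a sequence for it. At most $n+1$ such searches occur between consecutive runs. ∎
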